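\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ATL}{\ensuremath{\mathsf{ATL}}}
\newcommand{\ATLp}{\ensuremath{\mathsf{ATL}^{+}}}
\newcommand{\calc}{\textbf{MoCOFAP}}
\newcommand{\coal}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\,\mathsf{U}\,}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\link}{\rightsquigarrow}
\newcommand{\Tr}{\mathit{Tr}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{A corrected success condition and a short correctness proof for on-the-fly model checking of \ATLp}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short correctness proof for \ATLp{} model checking}
\institute{}
\maketitle

\begin{abstract}
Cerrito's calculus \calc{} is designed to check \ATLp{} formulae on finite concurrent game models, with perfect recall strategies. We show that its soundness and completeness theorem is false as stated, because the test applied to infinite paths accepts false assertions. We replace that test, keep the inference rules, and give a short, self-contained proof of soundness and completeness for all of \ATLp{} under its standard semantics. The completeness half of the original statement follows.
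\end{abstract}

\noindent\textbf{Keywords}: alternating-time temporal logic, cyclic proofs, local model checking, tableaux.

\section{Introduction}

The logics of the \ATL{} family \cite{AHK02} describe what coalitions of agents can enforce. In \ATLp{} the objective of a coalition may be a boolean combination of temporal goals. With perfect recall, model checking for this logic is PSPACE-complete \cite{BJ10,GKR21}.

Cerrito \cite{Cer21} proposed to solve the local problem on-the-fly by means of a tableau-like calculus, \calc. The main theorem of that paper says that a candidate proof is a proof exactly when the assertion at its root is true.

\emph{That statement cannot be proved as it stands: its soundness half fails on a model with one state, even for a plain \ATL{} formula.} The fault lies in the definition of a successful infinite path. \emph{We correct this definition and prove the equivalence for every finite model, every \ATLp{} formula and every order of application of the rules.} Strategies have perfect recall, and $[[A]]$ has its standard meaning.

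The proof rests on one structural induction, about the decomposition of path formulae. Soundness is then obtained by ranking the false assertions, and completeness by looking at a smallest true assertion on a path. No outside result is used. In particular we need no fairness hypothesis, no induction on modal depth, no case analysis on combinations of temporal operators, and no automata or determinacy theorem.

Section~\ref{pre} fixes the logic. Section~\ref{approach} presents the calculus and the two success conditions, and Section~\ref{examples} gives the counterexamples. The proofs are in Section~\ref{properties}. Section~\ref{conclu} discusses earlier work and the ideas taken from it.

\section{Preliminaries}\label{pre}

\begin{definition}[Concurrent Game Model]
A CGM has a finite set of agents and a set of states, each labelled by the propositions true there. At each state every agent has a non-empty set of actions, and a choice of one action per agent determines a successor state. For a coalition $A$, an $A$-move $\sigma$ at $s$ chooses actions for the members of $A$, and $\Out(s,\sigma)$ is the set of successors obtained by completing $\sigma$ in all possible ways.
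\end{definition}

Throughout, a CGM with finitely many states is fixed.

\subsection{Syntax}

Formulae are in negation normal form. A literal $l$ is $p$, $\neg p$, $\top$ or $\neg\top$, and $Q$ stands for a quantifier $\coal{A}$ or $[[A]]$. State formulae $\varphi$ and path formulae $\Phi$ are given by
\begin{align*}
\varphi &::= l \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid Q\Phi,\\
\Phi &::= \varphi \mid \nxt\varphi \mid \Box\varphi \mid \varphi\until\varphi \mid \Phi\wedge\Phi \mid \Phi\vee\Phi .
\end{align*}
We write $\Diamond\varphi$ for $\top\until\varphi$. A formula $Q\nxt\varphi$ is a \emph{successor formula}, and every other $Q\Phi$ is a \emph{$\gamma$-formula}.

A path formula is built by $\wedge$ and $\vee$ from maximal state formulae and formulae $\nxt\varphi$, $\Box\varphi$, $\varphi\until\chi$. We call these its \emph{goals}. The \emph{size} $|\Phi|$ counts the occurrences of propositions, connectives, temporal operators and quantifiers. Thus $\top$ is the only formula of size $0$.

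\subsection{Semantics}

A \emph{play} is an infinite sequence $\lambda=\lambda_0\lambda_1\ldots$ of states, each a successor of the previous one. Its \emph{tail} is $\lambda_1\lambda_2\ldots$, and its non-empty finite prefixes are \emph{histories}. Literals and boolean connectives have their usual meaning. A play $\lambda$ satisfies
\begin{itemize}
\item $\varphi$ if $\lambda_0\models\varphi$, and $\nxt\varphi$ if $\lambda_1\models\varphi$;
\item $\Box\varphi$ if $\lambda_i\models\varphi$ for all $i$;
\item $\varphi\until\chi$ if, for some $i$, $\lambda_i\models\chi$ and $\lambda_j\models\varphi$ for all $j<i$.
\end{itemize}

To treat both quantifiers at once, we define a non-empty family $N_Q(s)$ of non-empty sets of successors of $s$. For $Q=\coal{A}$ its members are the sets $\Out(s,\sigma)$, where $\sigma$ is an $A$-move. For $Q=[[A]]$ they are the sets obtained by picking one state in $\Out(s,\sigma)$ for each $A$-move $\sigma$.

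A \emph{$Q$-strategy} $F$ maps each history with last state $t$ to a member of $N_Q(t)$. A play \emph{complies} with $F$ if $\lambda_{i+1}\in F(\lambda_0\ldots\lambda_i)$ for all $i$. Then $s\models Q\Phi$ holds if there is a $Q$-strategy, called a \emph{witness}, all of whose compliant plays from $s$ satisfy $\Phi$. This is the usual semantics by perfect recall strategies and co-strategies.\footnote{A co-strategy may react to the current move of $A$, as in \cite{CDG15}. The definition in \cite[Section~2.2]{Cer21} leaves out this dependence, but the (Next)-rule of that paper presupposes it.}

\section{The Approach to Model Checking \ATLp{} on-the-fly}\label{approach}

\subsection{Rules of the calculus}

We restate the rules of \cite{Cer21} in a uniform notation. An \emph{assertion} is an expression $s\vdash\varphi$. It is \emph{true} if $s\models\varphi$, and its size is $|\varphi|$. We write $\Tr$ for the set of true assertions. A finite set of assertions is true if \emph{at least one} of its members is true.

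The analysis of $\gamma$-formulae uses the function $\dec$ of \cite{CDG15}. It returns pairs made of a \emph{present part} and a \emph{future part}.

\begin{definition}[Decomposition]
On goals,
\begin{align*}
\dec(\varphi)&=\{\pair{\varphi}{\top}\}, &
\dec(\nxt\varphi)&=\{\pair{\top}{\varphi}\},\\
\dec(\Box\varphi)&=\{\pair{\varphi}{\Box\varphi}\}, &
\dec(\varphi\until\chi)&=\{\pair{\varphi}{\varphi\until\chi},\pair{\chi}{\top}\}.
\end{align*}
On other path formulae, with $\pair{\psi_i}{\Psi_i}$ ranging over $\dec(\Phi_i)$,
\begin{align*}
\dec(\Phi_1\wedge\Phi_2)&=\{\pair{\psi_1\wedge\psi_2}{\Psi_1\wedge\Psi_2}\},\\
\dec(\Phi_1\vee\Phi_2)&=\dec(\Phi_1)\cup\dec(\Phi_2)\cup
\{\pair{\psi_1\wedge\psi_2}{\Psi_1\vee\Psi_2}\mid \Psi_1,\Psi_2\neq\top\}.
\end{align*}
Each $\pair{\psi}{\Psi}\in\dec(\Phi)$ gives a \emph{component} of the $\gamma$-formula $Q\Phi$. This is $\psi$ if $\Psi=\top$, and $\psi\wedge Q\nxt Q\Psi$ otherwise.
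\end{definition}

Every assertion $a=(s\vdash\theta)$ has a \emph{body} $\delta(a)$, which is a positive boolean combination of assertions.
\begin{itemize}
\item If $\theta$ is a literal, $\delta(a)$ is a constant, the truth value of $a$.
\item If $\theta$ is $\varphi_1\wedge\varphi_2$ or $\varphi_1\vee\varphi_2$, then $\delta(a)$ is respectively the conjunction or the disjunction of $s\vdash\varphi_1$ and $s\vdash\varphi_2$.
\item If $\theta$ is a $\gamma$-formula, $\delta(a)$ is the disjunction of its components, read as a combination of assertions $s\vdash\xi$ where $\xi$ is a literal or begins with a quantifier.
\item If $\theta=Q\nxt\varphi$, then $\delta(a)=\bigvee_{X\in N_Q(s)}\bigwedge_{t\in X}(t\vdash\varphi)$. For $Q=[[A]]$ this is, by distributivity, the expression $\bigwedge_{\sigma}\bigvee_{t\in\Out(s,\sigma)}(t\vdash\varphi)$ of \cite{Cer21}.
\end{itemize}
Fix a conjunctive normal form of each body. Its conjuncts are finite sets of assertions occurring in $\delta(a)$, called the \emph{clauses} of $a$. A false literal assertion has the single clause $\emptyset$. Say that a set $V$ of assertions \emph{satisfies} a body if the body evaluates to true when exactly the members of $V$ are set to true. Then
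\begin{equation}\label{cnf}
V\text{ satisfies }\delta(a)\quad\Longleftrightarrow\quad V\text{ meets every clause of }a .
\end{equation}

A rule expands a finite set $E$ of assertions by acting on its \emph{principal} assertions.
\begin{itemize}
\item (True) has a true literal assertion as principal, and its conclusion is the special label $T$.
\item The other \emph{static} rules, (False), $(\alpha)$, $(\beta)$ and $(\gamma)$, have one principal assertion $a$. Its formula is respectively a false literal, a conjunction, a disjunction or a $\gamma$-formula. There is one conclusion $(E\setminus\{a\})\cup C$ for each clause $C$ of $a$.
\item (Next) applies when $E$ is a non-empty set of successor assertions, and all of them are principal. There is one conclusion $\bigcup_{a\in E}C_a$ for each choice of a clause $C_a$ of every $a\in E$.
\end{itemize}
So the conclusions of (Next) form the conjunctive normal form of $\bigvee_{a\in E}\delta(a)$, which we compute by distribution, without discarding any conjunct.

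\begin{remark}
As in \cite{Cer21}, one may simplify occurrences of $\top$ when analysing a $\gamma$-formula; a body that reduces to $\top$ has the clause $\{s\vdash\top\}$. The proofs below are unaffected. Such steps preserve meaning and reduce size, and for $\gamma$-formulae we use (\ref{cnf}) only with sets $V$ containing $s\vdash\top$.
\end{remark}

\subsection{Proofs in the calculus}

\begin{definition}[Candidate Proof]
A candidate proof for $E$ is a rooted directed graph whose root is labelled $E$. Vertices labelled $T$ or $\emptyset$ are leaves. At every other vertex one rule is applied, and there is one outgoing edge for each of its conclusions, leading to a vertex with that label. An edge records the clause chosen for each principal assertion.
\end{definition}

The candidate proofs of \cite{Cer21} also obey loop-checking, priority and fairness requirements, so they are special cases. A \emph{path} always starts at the root, and is infinite or ends in a leaf.

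\subsubsection{The original condition.}
An \emph{until assertion} is an assertion $s\vdash Q\Phi$ in which every goal of $\Phi$ has the form $\varphi\until\chi$. In \cite{Cer21} a path fails in two cases: it ends in $\emptyset$, or it eventually repeats a maximal cycle whose entry vertex contains only until assertions. We call a candidate proof \emph{accepted} if it has no such path. Theorem~1 of \cite{Cer21} claims that a candidate proof for an assertion is accepted if and only if the assertion is true.

\subsubsection{The corrected condition.}
Call $\Phi$ \emph{safe} if it evaluates to true when its until goals are set to false and all its other goals to true. For instance, $\Box p\vee\Diamond q$ is safe and $\Box p\wedge\Diamond q$ is not. The \emph{links} are the pairs of assertions
\[
(s\vdash Q\Phi)\link(s\vdash Q\nxt Q\Phi)
\qquad\text{and}\qquad
(s\vdash Q\nxt Q\Phi)\link(t\vdash Q\Phi),
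\]
where $s,t$ are states, $Q\Phi$ is a $\gamma$-formula and $\Phi$ is safe.

\begin{definition}[Thread, Success Path, Proof]\label{success}
A \emph{thread} on an infinite path with labels $E_0,E_1,\ldots$ is a sequence $(a_i)_{i\geq k}$, for some $k$, such that $a_i\in E_i$ and:
\begin{itemize}
\item if $a_i$ is not principal at step $i$, then $a_{i+1}=a_i$;
\item otherwise $a_{i+1}$ belongs to the clause chosen for $a_i$, and $a_i\link a_{i+1}$.
\end{itemize}
A path is \emph{successful} if it ends in $T$, or is infinite and has a thread. Otherwise it \emph{fails}. A candidate proof is a \emph{proof} if all its paths are successful.
\end{definition}

In words, an infinite path succeeds when one safe objective regenerates itself for ever.

\section{Some examples}\label{examples}

Both examples use a CGM with one agent, one action and one state $s$, where $p$ is true and $q$ is false. We write $Q$ for $\coal{1}$ and omit ``$s\vdash$''. Each example refutes the soundness half of \cite[Theorem~1]{Cer21}. The first shows the need for the notion of safety, and the second the need to follow assertions round a cycle.

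\begin{example}\label{mixed}
The formula $\theta=Q(\Box p\wedge\Diamond q)$ is false at $s$. Its components are
\[
p\wedge\top\wedge Q\nxt\theta
\qquad\text{and}\qquad
p\wedge q\wedge Q\nxt Q(\Box p\wedge\top).
\]
By (\ref{cnf}), every clause of $\theta$ contains $p$, $\top$ or $Q\nxt\theta$. The only clause of $Q\nxt\theta$ is $\{\theta\}$. Hence, in any candidate proof for $\theta$, each label other than $T$ contains one of $p$, $\top$, $\theta$, $Q\nxt\theta$, and no label is empty. Moreover, no until assertion ever occurs. So every candidate proof for $\theta$ is accepted.
\end{example}

\begin{example}\label{entry}
Consider the plain \ATL{} formulae
\[
b_0=Q\Box q,\quad b_1=Q\nxt b_0,\quad b_2=Q\nxt b_1,\quad u=Q\Diamond b_2,\quad u_1=Q\nxt u .
\]
The formula $u$ is false at $s$. With $\top$ simplified, its only clause is $\{b_2,u_1\}$. The clauses of $b_0$ are $\{b_1\}$ and $\{q\}$. A candidate proof for $u$ begins
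\[
\{u\}\xrightarrow{\gamma}\{b_2,u_1\}\xrightarrow{\text{Next}}\{b_1,u\}
\xrightarrow{\gamma}\{b_1,b_2,u_1\}\xrightarrow{\text{Next}}\{b_0,b_1,u\}.
\]
Now expand $b_0$. One edge returns to $\{b_1,u\}$. The other leads to $\{q,b_1,u\}$, from which (False) also returns to $\{b_1,u\}$. No label is empty, and every vertex on a cycle contains $b_1$, which is not an until assertion. So the candidate proof is accepted.

If we make $q$ true at $s$, then $u$ becomes true. The graph changes only in that $\{q,b_1,u\}$ now leads to $T$, and the entry is still $\{b_1,u\}$. Hence \emph{no test of cycles that looks only at the label of the entry can be both sound and complete}. Definition~\ref{success} does separate the two cases. The direct loop has the thread $b_1\link b_0\link b_1\link\cdots$, while the loop through $\{q,b_1,u\}$ has no thread.
\end{example}

\section{Properties of the calculus}\label{properties}

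\subsection{Some basic properties}

Write $\Phi\to_s\Psi$ if $\pair{\psi}{\Psi}\in\dec(\Phi)$ for some $\psi$ true at $s$.

\begin{lemma}\label{dec}
Let $\Phi$ be a path formula and $s$ a state.
\begin{enumerate}
\item[(a)] If $\Phi\to_s\Psi$, then every play from $s$ whose tail satisfies $\Psi$ satisfies $\Phi$.
\item[(b)] If $\Phi\to_s\Psi$, then $|\Psi|<|\Phi|$ or $\Psi=\Phi$. In the second case, every goal of $\Phi$ is $\top$, an until goal, or a goal $\Box\varphi$ with $s\models\varphi$.
\item[(c)] If some play from $s$ satisfies $\Phi$, then $\Phi\to_s\Psi$ for some $\Psi$ that holds on the tail of every such play. It can be chosen so that $\Psi=\Phi$ only if $s\not\models\chi$ for every goal $\varphi\until\chi$ of $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A pair in $\dec(\Phi)$ arises by deleting some disjuncts of $\Phi$ and choosing a pair for each remaining goal. Its future part results from replacing these goals by the chosen future parts. Its present part is the conjunction of the chosen present parts.

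(a) For a single goal, this is immediate from the semantics. The general case follows because $\wedge$ and $\vee$ are monotone, and deleting a disjunct strengthens a formula.

(b) The pair $\pair{\top}{\top}$ of the goal $\top$ and the pairs $\pair{\varphi}{\Box\varphi}$ and $\pair{\varphi}{\varphi\until\chi}$ leave their goal unchanged. Every other replacement, and every deletion, reduces the size.

(c) We use induction on $\Phi$. For $\varphi\until\chi$, take $\pair{\chi}{\top}$ if $s\models\chi$, and $\pair{\varphi}{\varphi\until\chi}$ otherwise. For any other goal, take its only pair. For a conjunction, combine the pairs of the two conjuncts. For a disjunction in which only one disjunct holds on some play from $s$, take the pair of that disjunct. If both do, combine their pairs, unless one of these has future part $\top$, in which case take that one. In this construction a goal $\varphi\until\chi$ with $s\models\chi$ is deleted or replaced by $\top$, so its presence forces $|\Psi|<|\Phi|$.
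\qed
\end{proof}

\begin{lemma}\label{local}
If $\Tr$ satisfies $\delta(a)$, then $a$ is true.
\end{lemma}

\begin{proof}
This is immediate from the semantics unless $a=(s\vdash Q\Phi)$ with $Q\Phi$ a $\gamma$-formula. In that case some component holds at $s$. So $\Phi\to_s\Psi$, where $\Psi=\top$ or $s\models Q\nxt Q\Psi$. If $\Psi=\top$, take any strategy. Otherwise, first choose $X\in N_Q(s)$ such that $Q\Psi$ holds throughout $X$, and then follow a witness for $Q\Psi$ from the state reached. Either way, the tails of all compliant plays satisfy $\Psi$, and Lemma~\ref{dec}(a) applies.
\qed
\end{proof}

\begin{lemma}\label{fair}
On a path that does not end in $T$, every occurrence of an assertion stays in the label until it becomes principal, and it does become principal.
\end{lemma}

\begin{proof}
On such a path only principal assertions are removed. This settles the case of a path ending in $\emptyset$. A static step replaces a non-successor assertion by successor assertions and assertions of smaller size. It therefore decreases the multiset of sizes of the non-successor assertions, in the well-founded multiset order. So an infinite path uses (Next) infinitely often, and there every assertion is principal.
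\qed
\end{proof}

\begin{theorem}[Soundness and Completeness]\label{main}
Let $E$ be a finite set of \ATLp{} assertions about a finite CGM, and let $\cP$ be any candidate proof for $E$. Then $\cP$ is a proof in the sense of Definition~\ref{success} if and only if $E$ is true.
\end{theorem}

\subsection*{Proof of Theorem~\ref{main}: soundness}

We rank the false assertions. Let $R_0=\emptyset$. Let $R_{n+1}$ consist of the false assertions $a$ that have a clause $C$ such that
\begin{equation}\label{rank}
\text{every $b\in C$ is false, and belongs to $R_n$ if $a\link b$.}
\end{equation}
The sets $R_n$ increase with $n$.

\medskip\noindent
\emph{Step 1: every false assertion lies in some $R_n$.}
Let $Y$ be the set of those that do not. For $a\in Y$ put
\[
V_a=\Tr\cup\{b\in Y\mid a\link b\}.
\]
A clause of $a$ disjoint from $V_a$ would, being finite, satisfy (\ref{rank}) for some $n$. So $V_a$ meets every clause of $a$, and satisfies $\delta(a)$ by (\ref{cnf}). By Lemma~\ref{local}, $\Tr$ alone does not satisfy $\delta(a)$. Hence every member of $Y$ has a link to a member of $Y$.

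Suppose $Y\neq\emptyset$. By the form of the links, there is a $\gamma$-formula $Q\Phi$, with $\Phi$ safe, for which the first of the following sets is non-empty:
\[
S=\{t\mid (t\vdash Q\Phi)\in Y\},\qquad W=\{t\mid t\models Q\Phi\}.
\]
Let $t\in S$. The only link from $a=(t\vdash Q\Phi)$ leads to $b=(t\vdash Q\nxt Q\Phi)$, so $b\in Y$ and $V_a=\Tr\cup\{b\}$. Some component of $Q\Phi$ is satisfied by $V_a$ and not by $\Tr$, so it mentions $b$. Present parts are made of $\top$ and subformulae of $\Phi$, and cannot mention $b$. The component is therefore $\psi\wedge Q\nxt Q\Phi$ with $t\models\psi$, that is,
\[
\Phi\to_t\Phi .
\]
Since $V_b$ satisfies $\delta(b)$, there is also $X_t\in N_Q(t)$ with $X_t\subseteq S\cup W$.

Starting in $S$, use the following strategy: choose $X_t$ at each state $t$ until $W$ is reached, and from then on follow a witness for $Q\Phi$. Consider a compliant play. If it reaches $W$, it satisfies $\Phi$ from that point, and hence from the start, by repeated use of Lemma~\ref{dec}(a). If it stays in $S$, then by Lemma~\ref{dec}(b) it satisfies all the goals of $\Phi$ except possibly the until goals. It then satisfies $\Phi$, because $\Phi$ is safe. Thus $Q\Phi$ holds at the states of $S$, contradicting the fact that the members of $Y$ are false.

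\medskip\noindent
\emph{Step 2: a false root has a failing path.}
For a false assertion $a$, let $r(a)$ be the least $n$ with $a\in R_n$. Fix a clause $C(a)$ of $a$ satisfying (\ref{rank}) for $n=r(a)-1$.

Suppose $E$ is false. From the root, always take the edge that chooses $C(a)$ for each principal $a$. All assertions met are false, so (True) is never applied and the path does not end in $T$. By Lemma~\ref{fair}, a thread on it would cross infinitely many links. By (\ref{rank}), $r$ would decrease at each of them and stay constant in between, which is impossible. So the path fails.
\qed

\subsection*{Proof of Theorem~\ref{main}: completeness}

Suppose $E$ is true, and let $\pi$ be a path that does not end in $T$. Among the true assertions occurring on $\pi$, choose one of least size, say $s\vdash\theta$. Let $V$ be the set of all true assertions of size less than $|\theta|$. No member of $V$ occurs on $\pi$. By Lemma~\ref{fair} and (\ref{cnf}), $V$ therefore satisfies the body of no assertion on $\pi$. (A true literal assertion cannot occur, as it would lead to $T$.)

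If $\theta$ were a conjunction, a disjunction or a successor formula, $V$ would satisfy $\delta(s\vdash\theta)$. So $\theta$ is a $\gamma$-formula $Q\Phi$. Let $F$ be a witness for it at $s$, and take $\Phi\to_s\Psi$ as in Lemma~\ref{dec}(c). The present part of this pair is satisfied by $V$, so $\Psi\neq\top$. We now follow the assertion along $\pi$ through two expansions, using Lemma~\ref{fair} and (\ref{cnf}).
\begin{enumerate}
\item The set $V\cup\{s\vdash Q\nxt Q\Psi\}$ satisfies $\delta(s\vdash Q\Phi)$. So the clause chosen for $s\vdash Q\Phi$ contains $s\vdash Q\nxt Q\Psi$.
\item The set $\{t\vdash Q\Psi\mid t\in F(s)\}$ satisfies $\delta(s\vdash Q\nxt Q\Psi)$. So the clause chosen for $s\vdash Q\nxt Q\Psi$ contains $s'\vdash Q\Psi$ for some $s'\in F(s)$.
\end{enumerate}
Put $F'(h)=F(sh)$ for the histories $h$ starting at $s'$. A play from $s'$ that complies with $F'$ is the tail of a play from $s$ that complies with $F$, so it satisfies $\Psi$. Thus $s'\vdash Q\Psi$ is true, with witness $F'$. The minimality of $|\theta|$ and Lemma~\ref{dec}(b) give $\Psi=\Phi$. By Lemma~\ref{dec}(c), $s\not\models\chi$ for every goal $\varphi\until\chi$ of $\Phi$.

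We can now repeat the argument from this occurrence of $s'\vdash Q\Phi$, with witness $F'$, and so on for ever. In particular $\pi$ is infinite. The states $s,s',s'',\ldots$ form a play that complies with $F$, so it satisfies $\Phi$. This play satisfies no until goal of $\Phi$, so $\Phi$ is safe, by monotonicity. Hence steps 1 and 2 are links, and the assertions we have followed form a thread on $\pi$.
\qed

\medskip
The half of the original statement that is true follows at once.

\begin{corollary}
Every candidate proof for a true assertion is accepted in the sense of \cite{Cer21}.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, no path ends in $\emptyset$ and every infinite path has a thread. If the path repeats a cycle, the thread passes through its entry. Each member of a thread is the source of a link, so it is a successor assertion or has a safe objective. It is therefore not an until assertion.
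\qed
\end{proof}

The corrected condition can still be tested on-the-fly. As in \cite{Cer21}, build the candidate proof depth-first as a tree, adding a back edge whenever a label repeats on the current branch. A \emph{lasso} is the path that follows a branch and then repeats for ever the cycle closed by one back edge.

\begin{theorem}[Termination]
On a finite CGM this construction terminates. The root is false if and only if some branch ends in $\emptyset$ or some lasso has no thread. Whether a lasso has a thread can be decided from its cycle alone.
\end{theorem}

\begin{proof}
Let $n$ bound the sizes at the root. Every formula produced has size at most $n$, or is $Q\nxt\theta$ with $|\theta|\leq n$, and it uses only propositions and quantifiers of the root. So there are finitely many labels, and the finitely branching tree has bounded depth.

The failing path of Step~2 leaves a given vertex always by the same edge. It is thus a branch ending in $\emptyset$ or a lasso. Together with Theorem~\ref{main}, this gives the second claim.

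Finally, consider the finite graph of pairs $(v,a)$, where $v$ is a vertex of the cycle and $a$ is in its label, with the steps allowed by Definition~\ref{success} as arcs. The lasso has a thread exactly when this graph has a cycle.
\qed
\end{proof}

\section{Conclusions and related work}\label{conclu}

The rules of \calc{} are sound and complete for \ATLp{} on finite models once infinite paths are judged by Definition~\ref{success}. The calculus and the form of the theorem are due to Cerrito \cite{Cer21}, who drew on the $\mathsf{CTL}^*$ procedure of Bhat, Cleaveland and Grumberg \cite{BCG95}. The soundness argument of \cite{Cer21} treats a non-until assertion at the entry of a cycle as an assertion $s\vdash Q\Box\varphi$ that regenerates itself. In Example~\ref{mixed} it does not have this form, and in Example~\ref{entry} it is supplied afresh by another assertion.

The decomposition comes from Cerrito, David and Goranko \cite{CDG15}, whose Lemma~3.1 shows that a $\gamma$-formula is equivalent to the disjunction of its components. That lemma is imported in \cite{Cer21}; here Lemmas~\ref{dec} and~\ref{local} prove what is needed. The choice of a single future part in Lemma~\ref{dec}(c) is a form of formula progression \cite{BK00}.

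Threads adapt the traces of Niwi\'nski and Walukiewicz \cite{NW96}, and our ranks are a simple case of the signatures of Streett and Emerson \cite{SE89}. Counting unresolved until goals as false, as in our definition of safety, is also a feature of the game semantics of Goranko, Kuusisto and R\"onnholm \cite{GKR21}; see \cite{DR23} for a later game-based procedure for \ATLp. The correctness of trace conditions is commonly proved through evaluation and tableau games, as Marti and Venema do for the alternation-free $\mu$-calculus \cite{MV21}. We can work directly with strategies in the model because, at each step, an \ATLp{} objective either shrinks or stays literally the same.

For plain \ATL, other on-the-fly methods are based on weak games \cite{HMS06} and on dependency graphs \cite{CGAAL}. We have not compared the corrected procedure with them, and we make no claim that its complexity is optimal.

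\end{document}
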